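\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,algorithm}

\newtheorem{thm}{\bf Theorem}
\newtheorem{lem}{\bf Lemma}
\newtheorem{cor}{\bf Corollary}
\newtheorem{rem}{\bf Remark}
\newtheorem{assmpt}{\bf Assumption}

\newcommand{\bR}{\mathbb R}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cK}{\mathcal K}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\cR}{\mathcal R}
\newcommand{\cV}{\mathcal V}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\spec}{spec}
\DeclareMathOperator{\exch}{exch}
\DeclareMathOperator{\flood}{flood}
\DeclareMathOperator{\gath}{gather}

\title{Decentralized Design without Communication: Fixed-Time and Near-Optimal Control of Linear Multi-Channel Systems by Identical Synchronized Agents}
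\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider identical deterministic agents that control a noise-free linear multi-channel plant without a communication network. The agents share a clock, and each knows the system matrix and the matrices of its own channel. None has a label or knows the number of agents. We construct one agent, with nothing to tune, that attains every decay rate slower than that of the quotient fixed modes, a limit that also binds centrally designed decentralized controllers. If there are no such modes, it brings the state to zero in any prescribed time, using at most $9n^4$ exchanges of signals through a plant of order $n$, however many agents there are. A linear periodic agent attains the same rates once its parameters pass plant-dependent thresholds. If the plant is strongly connected, observable, and stabilizable, such agents also approach the centralized linear-quadratic optimum as their signaling is made short and weak. In contrast, locally designed linear time-invariant controllers fail on a family of four plants that have no fixed modes. The key idea is a trace identity that turns the plant into a network with nonnegative weights.
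\end{abstract}

\section{Introduction}

A plant with many actuators and sensors is easiest to maintain when its local controllers are interchangeable and work out their own gains. Kim, Lee, and Shim \cite{KLS} posed this problem for the multi-channel plant
\begin{subequations}\label{eq:plant}
\begin{align}
\dot x(t)&=Ax(t)+\sum_{i\in\cN}B_iu_i(t),\\
y_i(t)&=C_ix(t),\qquad i\in\cN=\{1,\dots,N\},
\end{align}
\end{subequations}
with state $x\in\bR^n$. An agent plugged into channel $i$ measures $y_i$, drives $u_i$, and is told $(A,B_i,C_i)$, but nothing about the other channels. The agents of \cite{KLS} obtain their gains by solving Bass' Lyapunov equation over a connected communication network. The network must also contain one distinguished node, the informer, so that $N$ can be estimated.

The network has two jobs there: it carries the measurements, and it carries the design. It is classical that the first job can often be handed to the plant, because an input at one channel is seen at another. The classical signaling schemes, however, are computed from the whole model. An agent that knows only $(A,B_i,C_i)$ does not know whether its signal arrives, with which sign it arrives, or whether another agent cancels it. Identical agents have no labels by which to take turns. This paper shows that the plant can nevertheless do the second job whenever it can do the first.

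The proposed agents have the following features.
\begin{enumerate}
\item[(F1)] (No network) An agent interacts with the rest of the system only through $u_i$ and $y_i$.
\item[(F2)] (Decentralized design) All agents run the same deterministic program on their own data $(A,B_i,C_i)$. The index $i$ appears only in the analysis.
\item[(F3)] (Plug-and-play) The agents work in periods and keep nothing from one period to the next, so a change of the active channels calls for no re-initialization.
\end{enumerate}
The following is assumed unless stated otherwise.

\begin{assmpt}\label{ass:1}
The agents share a clock. Each knows $(A,B_i,C_i)$ exactly, in common state coordinates. There is no disturbance or measurement noise, and $\cN$ is constant.
\end{assmpt}

\subsection{Literature survey and the contribution}

Without communication, \eqref{eq:plant} can be stabilized by linear time-invariant (LTI) controllers exactly when its fixed modes are stable \cite{WD,CM}. Signaling and periodic feedback do more \cite{KHY,AM,KO}; what they cannot move are the quotient fixed modes \cite{GA}. For a strongly connected, controllable, and observable plant, periodic decentralized controllers even approach the centralized linear-quadratic (LQ) optimum \cite{MD}. In all of these works, one designer knows every channel.

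With a network, joint controllability and observability suffice \cite{WFLM}, and the design can be decentralized \cite{KLS}. Directed networks are treated in \cite{Duan}, where labeled nodes learn all $B_j$ and $C_j$ over the network. The recent scheme of \cite{Zhao} exchanges only state estimates, with gains obtained from a joint synthesis. Design from limited model information is also studied in \cite{LD,FLJ}, for static controllers and a different information pattern, and there it causes a loss of performance.

Periodic controllers can handle a known finite list of plants \cite{KPT}, and a centralized adaptive controller can search for a stabilizer without a model \cite{Mar}. No list of channels is available here. Nor can identical deterministic agents dispense with the model: on the plant $\dot x=x+u_1-u_2$, $y_1=y_2=x$, two such agents that ignore $B_i$ produce $u_1=u_2$.

Under Assumption~\ref{ass:1}, we prove the following.
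\begin{itemize}
\item A linear periodic agent stabilizes any plant whose quotient fixed modes are stable, once three scalar parameters pass plant-dependent thresholds (Theorem~\ref{thm:linear}).
\item One nonlinear agent does so with no threshold at all, at every rate slower than those modes. If there are none, it reaches the origin in one period. Its memory and its number of steps depend on $n$ only (Theorem~\ref{thm:main}).
\item On a strongly connected observable plant with nonzero state, the agents can recover the state, their number, and all channels up to local changes of coordinates. If the plant is also stabilizable, they approach the centralized LQ optimum (Theorem~\ref{thm:opt}). Optimal control was left as future work in \cite{KLS}.
\item The analogue of Theorem~\ref{thm:linear} for LTI agents is false, even for plants without fixed modes (Theorem~\ref{thm:lti}).
\end{itemize}
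Thus, for synchronized agents without noise, decentralized design costs nothing in the class of stabilizable plants, in decay rate, or in settling time.

Several ingredients are borrowed. Reading and writing the state over short intervals follows \cite{KHY,Kab}. Canceling unknown positive weights by a ratio is used in sensor fusion \cite{XBL} and in consensus over wireless channels \cite{MSR}. What is new is a locally designed modulation that makes the weights of the plant nonnegative (Lemma~\ref{lem:flood}), and the control laws built on it.

\subsection{Notation and preliminaries}

We write $|\cdot|$ for the Euclidean norm, $M^+$ for the Moore--Penrose inverse, and $e_k$ for the $k$th unit vector. The letter $c$ denotes constants that may depend on the plant and the parameters, but not on the state or on time. The matrices $B$ and $C$ collect all $B_i$ and all $C_i$.

Let $\cR_i$ be the reachable subspace of $(A,B_i)$ and $\cK_i$ the unobservable subspace of $(C_i,A)$. Both are $A$-invariant. Let $P_i$ and $Q_i$ be the orthogonal projectors onto $\cR_i$ and $\cK_i^\perp$; agent $i$ can compute both. For $S\subset\cN$, put $\cR_S:=\sum_{i\in S}\cR_i$ and $\cK_S:=\bigcap_{i\in S}\cK_i$, with $\cR_\emptyset=0$ and $\cK_\emptyset=\bR^n$.

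The graph $\cG$ of the plant \cite{CM} has an edge $j\to i$ if $C_i(sI-A)^{-1}B_j\not\equiv0$. This is equivalent to $\cR_j\not\subset\cK_i$, and to $Q_iP_j\ne0$. Let $U_i$ consist of $i$ and all nodes with a path to $i$. A set $S$ is \emph{closed} if no edge leaves it, in which case $\cR_S\subset\cK_{S^c}$. Define
\begin{equation}\label{eq:Lambda}
\Lambda:=\bigcup_{S\text{ closed}}\spec\big(A\,|\,\cK_{S^c}/\cR_S\big),\quad
\lambda_*:=\max\operatorname{Re}\Lambda,
\end{equation}
with $\lambda_*=-\infty$ if $\Lambda=\emptyset$. These are the quotient fixed modes of \cite{GA} in geometric form; our proofs use only \eqref{eq:Lambda}. If $\cG$ is strongly connected, $\Lambda$ consists of the uncontrollable and the unobservable modes of $(A,B,C)$.

The next limitation is essentially known \cite{KHY,GA}.

\begin{lem}\label{lem:converse}
Let each $u_i$ be any causal function of $y_i$, designed with full knowledge of the plant, such that closing any subset of the loops gives a unique solution. If every trajectory is $O(e^{\lambda t})$, then $\lambda\ge\lambda_*$. If every trajectory tends to zero, then $\lambda_*<0$. If every trajectory is eventually zero, then $\Lambda=\emptyset$.
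\end{lem}

\begin{proof}
Let $S$ be closed, and compare the trajectories starting from $0$ and from $\xi\in\cK_{S^c}$. Neither $\xi$ nor the inputs of $S$ affect the outputs of $S^c$. By uniqueness, the inputs of $S^c$ are the same on both trajectories. The difference of the trajectories therefore equals $e^{At}\xi$ modulo $\cR_S$. Since $\xi$ is arbitrary, the three claims follow.
\end{proof}

Accordingly, our goal is to achieve, for $\lambda>\lambda_*$,
\begin{equation}\label{eq:goal}
|x(t)|+\sum_{i\in\cN}|u_i(t)|\le c\,e^{\lambda t}|x(0)|,\qquad t\ge0.
\end{equation}

\section{Synthesis of Agents That Signal through the Plant}

We first build two operations that replace the network. They yield a linear agent whose parameters must pass thresholds. The later subsections remove the thresholds and then recover the whole plant.

\subsection{Exchanging Vectors through the Plant}

For $h>0$, consider the local Gramians
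\begin{align*}
\Sigma_i^c&:=\int_0^he^{As}B_iB_i^\top e^{A^\top s}ds,\\
\Sigma_i^o&:=\int_0^he^{A^\top s}C_i^\top C_ie^{As}ds,
\end{align*}
whose images are $\cR_i$ and $\cK_i^\perp$. Agent $i$ \emph{writes} $v\in\bR^n$ on $[t,t+h)$ by applying
$$u_i(t+s)=B_i^\top e^{A^\top(h-s)}(\Sigma_i^c)^+v,$$
which adds $P_iv$ to $x(t+h)$. If all inputs vanish on $[t,t+h)$, it \emph{reads}
$$(\Sigma_i^o)^+\int_0^he^{A^\top s}C_i^\top y_i(t+s)\,ds=Q_ix(t).$$

Time is divided into periods $[t_0,t_0+T)$, where $t_0$ is a multiple of $T$. A period begins with a read. Since $\cK_i$ is invariant, $Q_ie^{At}=Q_ie^{At}Q_i$. Hence agent $i$ then knows $Q_ix^0(t)$ for the whole free trajectory $x^0(t):=e^{A(t-t_0)}x(t_0)$. In particular it knows $Q_iz$, where
$$z:=e^{AT}x(t_0).$$

Next come $L$ \emph{exchanges}, each of length $3h$. Fix any amplitude $\epsilon>0$. In an exchange, every agent $j$ holds a vector $v_j$. It writes $\epsilon v_j$, then reads, and then writes $-\epsilon e^{2Ah}P_jv_j$. The last vector lies in $\cR_j$, so the second write cancels the first and the plant returns to $x^0$. By subtracting the known free part from its reading and dividing by $\epsilon$, agent $i$ obtains
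\begin{equation}\label{eq:exch}
\exch_i[v_j]:=Q_i\sum_{j\in\cN}P_jv_j.
\end{equation}
In this notation, the brackets show what a generic agent $j$ supplies, and the subscript shows who receives. A matrix is exchanged column by column.

The period ends with one write of a vector $v_i^{\rm f}$ that is not canceled. Thus $h=T/(3L+2)$ and
\begin{equation}\label{eq:period}
x(t_0+T)=z+\sum_{i\in\cN}P_iv_i^{\rm f}.
\end{equation}

\subsection{Removing the Network: Nonnegative Weights}

The coefficients $Q_iP_j$ in \eqref{eq:exch} are unknown to both parties, and their entries have both signs. Their traces, however, satisfy
\begin{equation}\label{eq:trace}
w_{ij}:=\tr(Q_iP_j)=\|Q_iP_j\|_F^2\in[0,n].
\end{equation}
So $w_{ij}>0$ exactly when $j\to i$ is an edge. Let $W:=[w_{ij}]$.

\begin{lem}\label{lem:flood}
Let each agent $j$ hold a scalar $m_j$, and let $[\omega_{ij}]:=(I+W)^q$. After $nq$ exchanges, agent $i$ knows
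$$\flood_i[m_j]:=\sum_{j\in\cN}\omega_{ij}m_j.$$
The weights are nonnegative and vanish for $j\notin U_i$. If $q\ge n$, they are positive for all $j\in U_i$, whatever $N$ is.
\end{lem}

\begin{proof}
By \eqref{eq:exch} and \eqref{eq:trace},
\begin{equation}\label{eq:hop}
\sum_{k=1}^ne_k^\top\exch_i[m_je_k]=\sum_{j\in\cN}w_{ij}m_j.
\end{equation}
Each agent adds this number to its own value, and the step is repeated $q$ times. The weight $\omega_{ij}$ is positive exactly when $j=i$ or there is a path from $j$ to $i$ of length at most $q$.

It remains to bound the length of a shortest path $j_0\to\dots\to j_\ell$. For $k<\ell$, the subspace $\cK_{j_{k+1}}$ does not contain $\cR_{j_k}$. It does contain $\cR_{j_0},\dots,\cR_{j_{k-1}}$, since otherwise the path could be shortened. Hence $\dim(\cR_{j_0}+\dots+\cR_{j_k})\ge k+1$, and $\ell\le n$.
\end{proof}

Vectors and matrices are flooded entry by entry.

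To analyze the resulting loops, list the strongly connected components of $\cG$ as $\cC_1,\dots,\cC_r$, so that no edge goes from a later component to an earlier one. Put $\cV_0:=\bR^n$ and
$$\cV_l:=\cK_{\cC_1\cup\dots\cup\cC_l},\qquad \cM_l:=\cV_l+\cR_{\cC_l}.$$
The ordering gives $\cR_{\cC_l}\subset\cV_{l-1}$, so we have a chain of $A$-invariant subspaces
\begin{equation}\label{eq:chain}
\cV_0\supset\cM_1\supset\cV_1\supset\dots\supset\cM_r\supset\cV_r\supset0.
\end{equation}
We call $\cM_l/\cV_l$ the \emph{movable factors}, and write $A_l$ for the map that $A$ induces on the $l$th one. The \emph{fixed factors} are $\cV_{l-1}/\cM_l$ and $\cV_r$.

\begin{lem}\label{lem:chain}
(i) The eigenvalues of $A$ on the fixed factors belong to $\Lambda$.

(ii) Let $H=\sum_{l=1}^rH_l$, where $\im H_l\subset\cR_{\cC_l}$ and $H_l\cV_l=0$. Then $H$ leaves \eqref{eq:chain} invariant, induces zero on the fixed factors, and induces the same map as $H_l$ on $\cM_l/\cV_l$.
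\end{lem}

\begin{proof}
(i) The set $S=\cC_l\cup\dots\cup\cC_r$ is closed, with $\cK_{S^c}=\cV_{l-1}$ and $\cR_S\subset\cM_l$. So $\cV_{l-1}/\cM_l$ is a quotient of $\cK_{S^c}/\cR_S$. For $\cV_r$, take $S=\emptyset$.

(ii) Let $\xi\in\cV_{l-1}$. Then $H_k\xi=0$ for $k<l$, and $H_k\xi\in\cV_{k-1}\subset\cV_l$ for $k>l$. Hence $H\xi\in H_l\xi+\cV_l\subset\cM_l$. Also $H\cV_r=0$.
\end{proof}

\begin{lem}\label{lem:rate}
Let $\lambda>\lambda_*$. Let $\cE$ be a finite set of matrices that leave \eqref{eq:chain} invariant, induce the identity on the fixed factors, and all induce the same map $E_l$ on $\cM_l/\cV_l$. Suppose that every $E_le^{A_lT}$ has spectral radius less than $e^{\lambda T}$. If, in each period, $x(t_0+T)=Ez$ for some $E\in\cE$ and all written vectors have norm at most $c|z|$, then \eqref{eq:goal} holds.
\end{lem}

\begin{proof}
In a basis adapted to \eqref{eq:chain}, the matrices $Ee^{AT}$, $E\in\cE$, are block triangular with the same diagonal blocks. By Lemma~\ref{lem:chain}(i), every such block has spectral radius less than $e^{\lambda T}$. Choose norms on the factors in which these blocks have norm less than $e^{\lambda T}$, and rescale the factors to make the finitely many off-diagonal blocks small. In the resulting norm, $\|Ee^{AT}\|\le e^{\lambda T}$ for all $E\in\cE$. This bounds $x$ at multiples of $T$. Within a period, the state and the inputs are bounded by $c|x(t_0)|$.
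\end{proof}

\subsection{A Linear Control Agent}

\begin{algorithm}
\caption{In each period, the agent at channel $i$ performs:}\label{alg:linear}
\textbf{Preset:} an integer $q\ge1$, a gain $\gamma>0$, and $T>0$
\begin{enumerate}
\item Read, and compute $Q_iz$.
\item Write $v_i^{\rm f}=-\gamma T\flood_i[Q_jz]$.
\end{enumerate}
\end{algorithm}

Algorithm~\ref{alg:linear} is a linear periodic controller with $O(n)$ states. It identifies nothing and adapts nothing.

\begin{thm}\label{thm:linear}
Under Assumption~\ref{ass:1}, for every plant \eqref{eq:plant} and every $\lambda>\lambda_*$, there are positive $\bar q$, $\bar\gamma$, and $\bar s$ such that Algorithm~\ref{alg:linear} achieves \eqref{eq:goal} whenever
\begin{equation}\label{eq:thresholds}
q\ge\bar q,\qquad\gamma\ge\bar\gamma,\qquad\gamma T(1+nN)^q\le\bar s.
\end{equation}
In particular, $(q,\gamma,T)=(k,k,e^{-k^2})$ works for all sufficiently large integers $k$.
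\end{thm}

\begin{proof}
By \eqref{eq:period}, $x(t_0+T)=(I-\gamma TH)z$, where
$$H=\sum_{l=1}^rH_l,\qquad H_l:=\sum_{i\in\cC_l}\sum_{j\in U_i}\omega_{ij}P_iQ_j.$$
Lemma~\ref{lem:chain}(ii) applies, because $U_i\subset\cC_1\cup\dots\cup\cC_l$ for $i\in\cC_l$. On $\cM_l\subset\cV_{l-1}$, only the terms with $j\in\cC_l$ contribute to $H_l$. Since $W$ is block triangular, their weights are the entries of $(I+W_l)^q$, where $W_l$ is the diagonal block of $\cC_l$.

The matrix $I+W_l$ is primitive, with Perron root $\rho_l\in[1,1+nN]$. By the Perron--Frobenius theorem, $\rho_l^{-q}(I+W_l)^q\to\phi\psi^\top$ as $q\to\infty$, for some positive vectors $\phi$ and $\psi$. So the map $\tilde H_l$ induced by $\rho_l^{-q}H_l$ on $\cM_l/\cV_l$ tends to the map induced by $XY$, where
$$X:=\sum_{i\in\cC_l}\phi_iP_i,\qquad Y:=\sum_{j\in\cC_l}\psi_jQ_j.$$

We have $\ker Y\cap\cM_l=\cV_l$, so $\langle\xi,\xi'\rangle:=\xi^\top Y\xi'$ is an inner product on $\cM_l/\cV_l$. Moreover,
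$$\langle\xi,XY\xi\rangle=(Y\xi)^\top X(Y\xi)\ge0.$$
If this vanishes, $Y\xi$ is orthogonal to $\cR_{\cC_l}$. It is also orthogonal to $\cV_l$, hence to $\xi\in\cM_l$, and so $\xi\in\cV_l$. The limit of $\tilde H_l$ is therefore positive definite.

Consequently, there are $\bar q,\mu,\nu>0$ such that $\langle\xi,\tilde H_l\xi\rangle\ge\mu\langle\xi,\xi\rangle$ and $\|\tilde H_l\|\le\nu$ for all $l$ and all $q\ge\bar q$, in the norms of these inner products. Let $\bar s:=\mu/\nu^2$. Under \eqref{eq:thresholds}, the number $s:=\gamma T\rho_l^q$ lies in $[\gamma T,\bar s]$, and
$$\|I-s\tilde H_l\|^2\le1-2s\mu+s^2\nu^2\le1-s\mu\le e^{-\mu\gamma T}.$$
Thus $\|(I-s\tilde H_l)e^{A_lT}\|\le e^{(\|A_l\|-\mu\gamma/2)T}$. Choose $\bar\gamma$ with $\|A_l\|-\mu\bar\gamma/2<\lambda$ for all $l$. All written vectors are linear in $z$, so Lemma~\ref{lem:rate} completes the proof.
\end{proof}

\begin{rem}
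For $\lambda<0$, this closed loop is an exponentially stable linear periodic system. It is therefore input-to-state stable with respect to disturbances and measurement noise. Its period map depends continuously on the true plant matrices, so it also tolerates sufficiently small model errors.
\end{rem}

\subsection{Removing the Thresholds: The Self-Organizing Agent}

The thresholds in \eqref{eq:thresholds} are global information. To see how they can be avoided, set $q=n$ and suppose for the moment that the plant is strongly connected, controllable, and observable. Then $\Gamma_i:=\flood_i[Q_j]$ is positive definite, and
$$\Gamma_i^{-1}\flood_i[Q_j\xi]=\xi\qquad\text{for every }\xi,$$
because the unknown weights cancel. So the agents can assemble any vector of which each knows its own projection. This applies to $z$. It also applies to the columns of the positive definite matrix $X:=\sum_jP_j$, since $Q_jX=\exch_j[I]$. Hence
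\begin{equation}\label{eq:simple}
v_i^{\rm f}=-\big(\flood_i[Q_jX]\big)^{-1}\flood_i[Q_jz]=-X^{-1}z
\end{equation}
gives $x(t_0+T)=0$. The matrix $X$ plays the part of the Bass solution in \cite{KLS}, and the plant itself performs the summation.

The general agent needs three additions. The matrix $\Gamma_i$ may be singular. An agent must separate the signals of its own component from those that come from upstream. Finally, the signals that carry $Q_j$ and $X$ must vanish with the state. Algorithm~\ref{alg:main} does all three.

\begin{algorithm}
\caption{In each period, the agent at channel $i$ performs:}\label{alg:main}
\textbf{Preset:} any $T>0$. All floods use $q=n$.
\begin{enumerate}
\item Read, and set $\zeta_i=Q_iz$, $a_i=\min\{1,\flood_i[\,|\zeta_j|\,]\}$.
\item Set $\Gamma_i=\flood_i[a_jQ_j]$, $\bar Q_i=\Gamma_i^+\Gamma_i$, $d_i=\rank\Gamma_i$.\\
Define $\gath_i[\eta_j]:=\Gamma_i^+\flood_i[a_j\eta_j]$.
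\item Set $b_i=|\gath_i[\zeta_j]|$.
\item Set $Z_i=d_i\flood_i[a_j\bar Q_j]-\flood_i[a_jd_j\bar Q_j]$.
\item Set $\Theta_i=\exch_i[b_j\bar Q_j]$ and $M_i=\gath_i[\Theta_j]$.\\
If $P_i\bar Q_i=0$, set $F_i=0$.\\
Otherwise, set $F_i=b_i\big(M_i(I-Z_iZ_i^+)\big)^+$.
\item Starting from $v_i^{\rm f}=0$, repeat $n$ times:\\
$p_i\leftarrow F_i\gath_i[\zeta_j]$,\\
$\zeta_i\leftarrow\zeta_i-\exch_i[p_j]$, \quad $v_i^{\rm f}\leftarrow v_i^{\rm f}-p_i$.
\item Write $v_i^{\rm f}$.
\end{enumerate}
\end{algorithm}

\begin{thm}\label{thm:main}
Let Assumption~\ref{ass:1} hold, and let the agents run Algorithm~\ref{alg:main} with any $T>0$, on any plant \eqref{eq:plant} with any number of channels.

(i) The estimate \eqref{eq:goal} holds for every $\lambda>\lambda_*$.

(ii) If $\Lambda=\emptyset$, then $x(t)=0$ and $u_i(t)=0$ for all $t\ge T$.

(iii) A period contains at most $9n^4$ exchanges, and an agent stores $O(n^2)$ numbers besides its own model.
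\end{thm}

By Lemma~\ref{lem:converse}, no decentralized controller, however it is designed, stabilizes more plants, attains a rate $\lambda<\lambda_*$, or achieves (ii) on more plants.

\begin{proof}
Steps 1--6 flood $1$, $n^2$, $n$, $2n^2$, $n^2$, and $n^2$ scalars, respectively, and use $2n$ further exchanges. So
$$L=n^2(5n^2+n+1)+2n\le9n^4.$$
An agent stores a fixed number of vectors and $n\times n$ matrices. This proves (iii).

Fix a period, and let $S:=\{i:a_i>0\}$. By Lemma~\ref{lem:flood}, $i\in S$ exactly when $Q_jz\ne0$ for some $j\in U_i$. So $S$ is closed, it is a union of components, and $z\in\cK_{S^c}$. For $i\notin S$ we have $U_i\subset S^c$, so $\Gamma_i$, $\bar Q_i$, $b_i$, and $F_i$ all vanish.

For $i\in S$, the matrix $\Gamma_i$ is a combination of the $Q_j$, $j\in U_i\cap S$, with positive coefficients. Hence $\bar Q_i$ is the orthogonal projector with kernel $\cK_{U_i\cap S}$, and
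\begin{equation}\label{eq:gather}
\gath_i[Q_j\xi]=\bar Q_i\xi\qquad\text{for every }\xi.
\end{equation}
Any $j\in U_i$ with $Q_jz\ne0$ belongs to $S$, so $b_i=|\bar Q_iz|>0$. We use two facts about $i,j\in S$.
\begin{enumerate}
\item[(a)] If $j\in U_i$, then $\im\bar Q_j\subset\im\bar Q_i$. So $d_j\le d_i$, with equality only if $\bar Q_j=\bar Q_i$.
\item[(b)] If $\bar Q_iP_j\ne0$, then $j$ has an edge into $U_i$, so $j\in U_i$.
\end{enumerate}
On a component $\cC_l\subset S$, the projector $\bar Q_i$ has a common value $Y_l$, and $b_i$ and $d_i$ are constant. For a component outside $S$, let $Y_l$ be the orthogonal projector with kernel $\cK_{\cC_l}$. In both cases,
\begin{equation}\label{eq:kerY}
\ker Y_l\cap\cV_{l-1}=\cV_l.
\end{equation}
Define
$$X_l:=\sum_{j\in\cC_l}P_j,\quad G_l:=Y_lX_lY_l,\quad D:=\sum_{l=1}^rX_lG_l^+.$$
These matrices depend on $z$ only through $S$. Note that $G_l^+=Y_lG_l^+Y_l$.

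\smallskip\noindent\textbf{Claim 1:} If $i\in\cC_l\subset S$, then $F_i\in\{0,G_l^+\}$ and $P_iF_i=P_iG_l^+$.

If $P_iY_l=0$, then $F_i=0$ and $P_iG_l^+=0$. Suppose that $P_iY_l\ne0$, and let $J:=(U_i\cap S)\setminus\cC_l$. For $k\in J$, no node of $\cC_l$ belongs to $U_k$, so (b) gives
\begin{equation}\label{eq:upstream}
P_j\bar Q_k=0,\qquad j\in\cC_l,\ k\in J.
\end{equation}
Taking $j=i$ shows that $\bar Q_k\ne Y_l$, and so $d_k<d_i$ by (a). Therefore
$$Z_i=\sum_{k\in J}\omega_{ik}a_k(d_i-d_k)\bar Q_k$$
has positive coefficients, and $Z_iZ_i^+$ is the orthogonal projector onto $\sum_{k\in J}\im\bar Q_k$. By \eqref{eq:exch}, \eqref{eq:gather}, and (b),
$$M_i=b_iG_l+\sum_{k\in J}b_kY_lP_k\bar Q_k.$$
Right multiplication by $I-Z_iZ_i^+$ annihilates the sum over $J$. It leaves $G_l$ unchanged, because $X_lY_lZ_i=X_lZ_i=0$ by (a) and \eqref{eq:upstream}. Hence $F_i=b_i(b_iG_l)^+=G_l^+$.

\smallskip\noindent\textbf{Claim 2:} $x(t_0+T)=(I-D)^nz$.

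Suppose that a repetition of Step 6 starts with $\zeta_j=Q_j\xi$ for all $j$, where $\xi=z+\sum_jP_jv_j^{\rm f}\in\cK_{S^c}$. This holds for the first repetition. By \eqref{eq:gather} and Claim 1,
$$\sum_{j\in\cN}P_jp_j=\sum_{l:\,\cC_l\subset S}X_lG_l^+\xi=D\xi,$$
where the last equality uses $Y_l\xi=0$ for the components outside $S$. This vector lies in $\cR_S\subset\cK_{S^c}$. So the repetition ends in the same situation, with $(I-D)\xi$ in place of $\xi$. The claim follows from \eqref{eq:period}.

\smallskip\noindent\textbf{Claim 3:} $I-D$ leaves \eqref{eq:chain} invariant. It induces the identity on the fixed factors and zero on the movable factors.

By \eqref{eq:kerY}, Lemma~\ref{lem:chain}(ii) applies with $H_l=X_lG_l^+$. Let $\xi\in\cM_l$. Then $Y_l\xi\in Y_l\cR_{\cC_l}=\im G_l$, and so
$$Y_lX_lG_l^+\xi=G_lG_l^+Y_l\xi=Y_l\xi.$$
Thus $\xi-X_lG_l^+\xi$ belongs to $\ker Y_l\cap\cV_{l-1}=\cV_l$, which proves the claim.

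\smallskip
We next bound the signals. We have $a_j\le\min\{1,c|z|\}$ and $b_j\le|z|$. The matrices $D$ and $F_j$ range over a finite set, so $|\zeta_j|+|p_j|\le c|z|$ throughout Step 6. It follows that every quantity supplied to a flood or an exchange is bounded by $c|z|$. A flood is a fixed linear recursion, so the same bound holds for every written vector. Now (i) follows from Lemma~\ref{lem:rate}, with $\cE$ the finite set of matrices $(I-D)^n$ and with $E_l=0$.

If $\Lambda=\emptyset$, the fixed factors are trivial by Lemma~\ref{lem:chain}(i). Then $I-D$ is nilpotent, and $x(T)=0$ by Claim 2. In all later periods $z=0$, so nothing is written. This proves (ii).
\end{proof}

\begin{rem}\label{rem:noise}
Algorithm~\ref{alg:main} makes exact rank decisions, and we claim no robustness to noise for it. The simpler law \eqref{eq:simple}, for strongly connected, controllable, and observable plants, makes none. If the disturbance and the measurement noise are bounded by $\sigma$, each read and exchange, and hence each flood, has an additive error of at most $c\sigma$. The only received matrix that is inverted is then within $c\sigma$ of the invertible matrix $\Gamma_iX$. So, for sufficiently small $\sigma$,
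$$|x(t_0+T)|\le c\sigma\big(1+|x(t_0)|\big).$$
The price is a persistent ripple of order $\epsilon$ inside each period.
\end{rem}

\subsection{Removing the Informer: The Whole Plant and the Optimal Cost}

Anonymous deterministic nodes of a communication network cannot compute their own number \cite{HT}, and \cite{KLS} uses an informer for this purpose. The plant is a more capable medium, because it adds the contributions of all agents with weights that the senders know.

Describe channel $j$ by the pair $\theta_j:=(B_jB_j^\top,C_j^\top C_j)$. Given a positive definite $\Xi$ known to the agents, let
$$\mathcal J(x(0)):=\int_0^\infty\Big(x^\top\Xi x+\sum_{i\in\cN}|u_i|^2\Big)dt,$$
and let $\mathcal J_*(x(0))$ be its infimum over all inputs.

\begin{thm}\label{thm:opt}
Let Assumption~\ref{ass:1} hold. Suppose that $\cG$ is strongly connected, $(C,A)$ is observable, and every $B_i\ne0$ (which is automatic if $N\ge2$).

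(i) For any $\delta,\epsilon>0$, there is a handshake of length $\delta$, obeying (F1) and (F2) and the same for all such plants, after which every agent knows $x(t_0)$. If $x(t_0)\ne0$, every agent also knows $N$ and the multiset $\{\theta_1,\dots,\theta_N\}$. Moreover, $x(t_0+\delta)=e^{A\delta}x(t_0)$, and $|u_i(t)|\le c\epsilon|x(t_0)|$ during the handshake, with $c$ independent of $\epsilon$.

(ii) There is one agent with parameters $(\delta,\epsilon)$ that has the following property. If $(A,B)$ is also stabilizable and $\eta>0$, then, for all sufficiently small $\delta$ and, given $\delta$, all sufficiently small $\epsilon$,
$$\mathcal J(x(0))\le(1+\eta)\mathcal J_*(x(0))\qquad\text{for all }x(0).$$
\end{thm}

\begin{proof}
(i) Run Steps 1--3 of Algorithm~\ref{alg:main} with $z:=x(t_0)$. If $z=0$, all $a_i$ vanish and the agents stop. Otherwise all $a_i$ are positive and $\bar Q_i=I$. By \eqref{eq:gather}, every agent obtains $z$ and the common number $b=|z|$.

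Let each agent hold a scalar $f_j$. Exchanging the matrices $(bf_j/\tr P_j)I$ and gathering the results gives every agent the matrix
$$b\sum_{j\in\cN}\frac{f_j}{\tr P_j}P_j,$$
whose trace is $b\sum_jf_j$. So the agents can compute sums exactly. Taking $f_j=1$ gives $N$. The number of exchanges so far depends only on $n$, and they are fitted, with the initial read, into the first half of the handshake.

In the second half, the agents sum every monomial of degree at most $N$ in the entries of $\theta_j$. They all know how many exchanges this takes, so they choose the same new $h$. These sums determine the multiset. Indeed, suppose that two multisets of $N$ points give the same sums, and take a linear functional that is injective on their union. Its values on the two multisets have the same power sums up to degree $N$. By Newton's identities the values coincide as multisets, and so do the points.

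Every exchange returns the plant to its free trajectory. All exchanged vectors are bounded by $c|z|$ and do not depend on $\epsilon$, which gives the bound on the inputs.

(ii) Use periods of length one and $\delta\le1/2$. Each period $[k,k+1)$ starts with the handshake. If $x(k)=0$, the agents do nothing. Otherwise they all know $BB^\top=\sum_jB_jB_j^\top$, and compute the positive definite solution of
$$A^\top\Pi+\Pi A-\Pi BB^\top\Pi+\Xi=0.$$
For the rest of the period, agent $i$ applies $u_i=-B_i^\top\Pi\hat x$, where
$$\dot{\hat x}=(A-BB^\top\Pi)\hat x,\qquad\hat x(k+\delta)=e^{A\delta}x(k).$$
Then $x=\hat x$ follows an optimal trajectory.

Let $V(t):=x(t)^\top\Pi x(t)$, so that $V(0)=\mathcal J_*(x(0))$. Fix $\varrho>0$. By (i), if first $\delta$ and then $\epsilon$ is small, the cost of the handshake plus $V(k+\delta)$ is at most $(1+\varrho)V(k)$. The rest of the period costs $V(k+\delta)-V(k+1)$. It lasts at least $1/2$, and $\dot V\le-x^\top\Xi x$ there, so $V(k+1)\le\kappa V(k+\delta)$ with $\kappa<1$ independent of $\delta$ and $\epsilon$. If $\kappa(1+\varrho)<1$, summation over $k$ gives
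$$\mathcal J\le V(0)+\varrho\sum_{k\ge0}V(k)\le\Big(1+\frac{\varrho}{1-\kappa(1+\varrho)}\Big)V(0).$$
It remains to take $\varrho$ small.
\end{proof}

\begin{rem}
Part (i) lets the agents run any central design procedure. By static transformations of its own input and output, agent $j$ can use its channel as $((B_jB_j^\top)^{1/2},(C_j^\top C_j)^{1/2})$, which is determined by $\theta_j$. After a handshake from a nonzero state, all agents sort the distinct channels in the same order, compute the same decentralized controller, and pick out their own part. If $m$ agents share a value of $\theta_j$, they see the same transformed output, and each applies $1/m$ of the input assigned to that channel.
\end{rem}

\section{An Illustrative Example}

Consider two channels on the plant with $A=\diag(1,-1,-2)$:
\begin{align*}
B_1&=\begin{bmatrix}0&2&\pm3\end{bmatrix}^\top,& C_1&=\begin{bmatrix}1&0&0\end{bmatrix},\\
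B_2&=\begin{bmatrix}1&0&0\end{bmatrix}^\top,& C_2&=\begin{bmatrix}0&g_1&g_2\end{bmatrix},
\end{align*}
where $(g_1,g_2)$ is $(2,1)$ or $(1,2)$. Each channel has two versions, so there are four plants. Only agent 1 sees the unstable mode, and only agent 2 can move it. The nonzero transfer functions are
$$y_1=\frac{1}{s-1}u_2,\qquad y_2=\frac{\pi(s)}{(s+1)(s+2)}u_1,$$
where $\pi(s):=2g_1(s+2)\pm3g_2(s+1)$. This family shows that decentralized design is a real restriction for LTI controllers, in the spirit of the impossibility result for uncoupled game dynamics in \cite{HM}.

\begin{thm}\label{thm:lti}
None of the four plants has a fixed mode. However, no assignment of a finite-dimensional proper LTI controller to each version of each channel makes all four closed loops asymptotically stable.
\end{thm}

\begin{proof}
Let the controller at channel $i$ have transfer function $\mathsf n_i/\mathsf d_i$, where $\mathsf d_i$ is its characteristic polynomial. The closed loop has the monic characteristic polynomial
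$$\chi(s)=(s-1)(s+1)(s+2)\,\mathsf d_1\mathsf d_2-\pi\,\mathsf n_1\mathsf n_2.$$
Since $\pi$ does not vanish at $1$, $-1$, or $-2$, nonzero static gains move every mode.

If $\chi$ is Hurwitz, then $\chi(1)=-\pi(1)\mathsf n_1(1)\mathsf n_2(1)>0$. Multiply these inequalities over the four plants. Each controller occurs twice, so the product of the four values of $\pi(1)$ must be positive. These values are $18$, $6$, $18$, and $-6$, a contradiction.
\end{proof}

Now apply Algorithm~\ref{alg:linear}. For all four plants, $P_1=Q_2=\diag(0,1,1)$ and $P_2=Q_1=\diag(1,0,0)$. Hence $w_{12}=1$, $w_{21}=2$, and $w_{11}=w_{22}=0$. With $q=1$ we obtain $H=\diag(2,1,1)$, and $\gamma T=1/2$ gives
$$x(t_0+T)=\diag\big(0,\tfrac12e^{-T},\tfrac12e^{-2T}\big)\,x(t_0).$$
So one linear periodic rule stabilizes all four plants, for any $T>0$.

The load transportation problem of \cite{KLS} is covered as well. There every robot observes the whole state, so $\cG$ is complete, and $\Lambda=\emptyset$ whenever the attached robots make the load controllable. Under Assumption~\ref{ass:1}, they need neither a network nor an informer.

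\section{Plug-and-Play Operation and Extensions}

\subsection{Joining and leaving}

Let the set of active channels vary, with finitely many agents active on each bounded interval. An agent may leave at any instant. A newcomer applies zero input until the next multiple of $T$. Since nothing is kept between periods, Theorems~\ref{thm:linear}--\ref{thm:opt} apply to the new configuration from that time on. For Algorithm~\ref{alg:main}, one quiet period is enough.

\begin{cor}
Let Assumption~\ref{ass:1} hold, except that $\cN$ varies, and let the agents run Algorithm~\ref{alg:main}. Suppose that $\cN$ is constant during one period and that $\Lambda=\emptyset$ for this configuration. Then the state is zero from the end of that period on, whoever joins or leaves at other times.
\end{cor}

\begin{proof}
Every step of the algorithm is defined for arbitrary received data, so the state is finite at the start of the quiet period. It is zero at the end, by Theorem~\ref{thm:main}(ii). Afterward every reading is zero, and so every agent writes zero.
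\end{proof}

We do not bound the transient in a period that is interrupted by a departure.

\subsection{Plants that need communication links}

If $\lambda_*\ge0$, some communication is necessary by Lemma~\ref{lem:converse}. Suppose that an arbitrary fixed set of directed links is available. Add them to $\cG$, and define $U_i$, the closed sets, and $\Lambda$ from the enlarged graph. In \eqref{eq:hop}, let each agent also add the values that it receives over links.

\begin{cor}
With these changes, Lemma~\ref{lem:converse} holds for controllers that use the links. Theorem~\ref{thm:linear} holds with $1+(n+1)N$ in place of $1+nN$. Theorem~\ref{thm:main}(i) and (ii) hold if the floods use a number $q$ that bounds the lengths of all shortest paths.
\end{cor}

\begin{proof}
No link leaves a closed set, so the proof of Lemma~\ref{lem:converse} is unchanged. The other proofs use three properties of the graph: the weights are positive exactly on its edges; $Q_iP_j\ne0$ implies an edge $j\to i$; and, in Theorem~\ref{thm:main}, $\omega_{ij}>0$ for $j\in U_i$. All three still hold, and each weight is now at most $n+1$.
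\end{proof}

In the setting of \cite{KLS}, the network is connected and the plant is controllable and observable, so $\Lambda=\emptyset$. In general, links are needed only out of those closed sets that carry a mode with nonnegative real part in \eqref{eq:Lambda}.

\subsection{Discrete-time plants}

Algorithm~\ref{alg:main} does not rely on fast sampling, because its number of steps is fixed.

\begin{cor}
Consider $x(t+1)=Ax(t)+\sum_iB_iu_i(t)$, $y_i=C_ix$, under Assumption~\ref{ass:1}, with $A$ possibly singular. Algorithm~\ref{alg:main}, with a period of at most $29n^5$ steps, gives $|x(t)|\le c\rho^t|x(0)|$ for every $\rho>0$ that exceeds the moduli of all elements of $\Lambda$. If $\Lambda=\emptyset$, the state is zero after one period.
\end{cor}

\begin{proof}
Take $h=n$, replace the integrals by sums over $n$ steps, and replace $e^{At}$ by $A^t$. The Gramians still have images $\cR_i$ and $\cK_i^\perp$. The derivation of \eqref{eq:exch} and \eqref{eq:period} uses only the invariance of $\cR_i$ and $\cK_i$, and never inverts the transition matrix. So the proofs of Lemma~\ref{lem:rate} and Theorem~\ref{thm:main} apply with $\rho$ in place of $e^\lambda$. The period is $n(3L+2)\le29n^5$.
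\end{proof}

\section{Conclusion}

With a common clock and without noise, identical deterministic agents that know only $(A,B_i,C_i)$ match centrally designed decentralized controllers in stabilizability, decay rate, and settling time. On strongly connected, observable, and stabilizable plants they also approach the centralized LQ cost. The constants in our estimates depend on the plant and on $N$, and short periods require large inputs and precise measurements. We leave open the best performance under noise, the least number of exchanges, and whether the fixed-time result survives without a common clock.

\end{document}
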